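# Integer Lot Sizing with Three Products, Backorders and Shared Storage Can Require Ω(U log n) Evaluations of Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dynamic lot sizing without set up costs for $K$ products that share production, storage and backorder capacities. Quantities are integers, and the convex cost functions are accessed by evaluating them. Let $n$ be the number of periods and $U$ the total demand. Ahuja and Hochbaum state running times polynomial in $n$ and $\log U$ for one product, and remark that these extend to $K$ products. We prove that no such extension exists for three products that share a warehouse and can be backordered. With convex production costs and linear inventory and backorder costs, every algorithm, even a randomized one, needs $\Omega(U\log n)$ evaluations in the worst case when $52\log_2U\le n\le U$. We also give an algorithm that makes $O(K^2U\log n+nK)$ evaluations, so in this range the order is exactly $U\log n$ for every fixed $K\ge3$. If inventory costs are convex as well, the order is exactly $nU$ for $n\ge52\log_2U$. The lower bounds are unconditional.

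## 1. Introduction

Without set up costs, the lot sizing problem of Wagner and Whitin [1958] is a network flow problem, even with capacities and backorders. Ahuja and Hochbaum [2008] solve it in $O(n\log n)$ time for linear costs. The closing paragraph of their manuscript states extensions to convex costs and to $K$ products. The bounds given there are $O(nK\log n\log U)$ for convex production costs, and $O((nK)^2\log U)$ when inventory and backorder costs are also convex. Products made in one plant usually compete for its capacities, and we ask how far such bounds can be carried in that situation. With three products, the dependence on $U$ turns out to be linear rather than logarithmic.

In our model, product $k$ has a nonnegative integer demand $d^k_t$ in period $t=1,\dots,n$, and $U=\sum_{k,t}d^k_t$. A *plan* consists of nonnegative integer production quantities $x^k_t$. The *net stock* of product $k$ after period $t$ is $y^k_t=\sum_{\tau\le t}(x^k_\tau-d^k_\tau)$. Its positive part $(y^k_t)^+$ is carried in inventory, and its negative part $(y^k_t)^-$ is backordered. A plan is *feasible* if $y^k_n=0$ for all $k$ and, for all $t$,

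$$\sum_k x^k_t\le u_t,\qquad \sum_k (y^k_t)^+\le w_t,\qquad \sum_k (y^k_t)^-\le v_t .$$

The production capacity $u_t$, the warehouse capacity $w_t$ and the backorder limit $v_t$ are nonnegative integers or infinite. This is the network of Ahuja and Hochbaum with $K$ commodities sharing each arc. We assume that a feasible plan exists, and we minimize

$$\sum_{k,t}\Big[f^k_t(x^k_t)+h^k_t\,(y^k_t)^+ + b^k_t\,(y^k_t)^-\Big].$$

Each $f^k_t$ is a nonnegative, nondecreasing convex function on $\{0,\dots,U\}$, and $h^k_t,b^k_t\ge0$ are constants. We call this the *convex production cost model*. In the *fully convex model*, the inventory and backorder costs are also given by such functions.

An algorithm is given the demands, the capacities and the constants. It learns the convex functions by *evaluations*, each of which returns the value of one function at one integer. We count only evaluations, so our lower bounds also bound the running time. A randomized algorithm must return an optimal plan with probability at least $2/3$. Worst cases are taken over instances with at most $n$ periods and total demand at most $U$.

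Our results for fixed $K\ge3$ are as follows.

| Model | Range | Number of evaluations |
|---|---|---|
| Convex production costs | $52\log_2U\le n\le U$ | $\Theta(U\log n)$ (Theorems 1 and 3) |
| Fully convex | $n\ge52\log_2U$ | $\Theta(nU)$ (Theorem 2) |

For $n=\lceil52\log_2U\rceil$, both bounds are exponential in $n$. In the hard instances the only link between the products is a warehouse of time-varying capacity. Their cost values are integers bounded by a polynomial in $n$ and $U$, so a polynomial dependence on the bit length of the costs does not help.

Three products and backorders are both needed, for an elementary reason. Without backorders, total inventory equals $\sum_ky^k_t$. With two products, the warehouse constraint says that $y^1_t$, $y^2_t$ and $y^1_t+y^2_t$ are all at most $w_t$, and the backorder constraint is similar. In either case, the linking constraints only bound the total production of one period or of the first $t$ periods. These become arc bounds if the periods are supplied from a path that leaves the source and visits them in reverse order. The result is a convex cost flow problem on $O(nK)$ arcs, solvable in time polynomial in $nK$ and $\log U$ (Ahuja et al. [1993], Chapter 14). Ciurria-Infosino et al. [2015] use a single-commodity reduction of multiproduct planning in the same spirit.

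Ahuja and Hochbaum do not specify how their $K$ products interact, and their mention of a network with $O(nK)$ arcs fits the cases just described. We do not dispute their bounds for those cases, for one product, or for linear costs. We show that the convex bounds cannot hold for the full model with shared capacities.

The closest earlier lower bound we know is that of Hochbaum [1994] for convex resource allocation, which is single-product lot sizing with all demand in the last period. It is logarithmic in $U$. Hochbaum and Shanthikumar [1990] give upper bounds for separable convex integer programs, but these grow with the largest subdeterminant of the constraint matrix. Oracle lower bounds are known for inventory models with nonconvex costs (Halman et al. [2012]) and for nonseparable convex integer problems (Basu et al. [2023]). Our costs are convex and separable.

NP-hardness is known for shared storage with set up costs (Akbalik et al. [2015]), for integer multicommodity flow on graphs of bounded pathwidth (Bodlaender et al. [2023]), and for path-like integer programs (Briański et al. [2025]). Such results do not bound the number of evaluations. Like Briański et al., we pass a number along a path and process it digit by digit. Building a square in logarithmically many steps recalls Yarotsky [2017], and the averaging in Section 3.1 is that of Yao [1977].

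## 2. Simulating an Arbitrary Cost Function in O(log U) Periods

We show that a short sequence of periods with convex costs can deliver any amount $z$ of product 1 at a prescribed cost $G(z)$, where $G$ need not be convex. In this section there are three products, $u_t=v_t=\infty$, and inventory and backorders are free.

### 2.1 Side Conditions

It is convenient to impose *side conditions* of two types on a plan:

(a) $\alpha\le x^k_t\le\beta$, for given integers $\alpha\le\beta$;

(b) $\sum_{k\in S}y^k_t=w_t$, for a given set $S$ of products and a period with finite $w_t$.

A feasible plan *conforms* if it meets all the side conditions. While designing an instance, we allow any integer-valued convex production costs, including negative or decreasing ones.

Both liberties can be removed. Measure the violation of (a) by the distance from $x^k_t$ to $[\alpha,\beta]$, and the violation of (b) by $w_t-\sum_{k\in S}y^k_t$. For a feasible plan the second quantity is nonnegative, since

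$$\sum_{k\in S}y^k_t\le\sum_k(y^k_t)^+\le w_t .$$

The total violation is therefore a nonnegative integer, and it vanishes exactly for conforming plans. Since $y$ is an affine function of $x$, the total violation is a constant plus a sum of convex functions of the individual $x^k_t$.

Let the integer $\Gamma$ bound the absolute cost of every feasible plan. Add $2\Gamma+1$ times the total violation to the production costs. Every nonconforming plan is now more expensive than every conforming one. Next, add one large multiple of $x^k_t$ and one large constant to every $f^k_t$. Total production is always $U$, so this shifts the costs of all feasible plans equally. We have proved the following.

**Lemma 1.** *Suppose that the costs are integer-valued and convex, and that some plan conforms. We can add integer-valued convex functions to the production costs so that they become nonnegative and strictly increasing, and so that the optimal plans without side conditions are exactly the cheapest conforming plans of the original instance. If the original cost values are bounded by a polynomial in $n$ and $U$, so are the new ones.*

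### 2.2 Net Stocks as Registers

We regard the three net stocks as integer registers $r_1,r_2,r_3$, initially zero. Suppose that $|r_k|\le B$ for all $k$. Each of the following instructions occupies two periods.

***load*$(k,[\alpha,\beta],g)$** replaces $r_k$ by any integer $r\in[\alpha,\beta]\subseteq[-B,B]$, at a convex cost $g(r)$.

- In the first period, product $k$ has no demand. The other two products have demand $B$ and production fixed at $0$. We set $w_t=B$ and require $y^k_t=w_t$.
- In the second period, product $k$ has demand $2B$ and production $x\in[B+\alpha,B+\beta]$, at cost $g(x-B)$. The other two products have no demand and production fixed at $B$. We set $w_t=\infty$.

In the first period, product $k$ must produce $B-r_k\ge0$ units. The other net stocks are then nonpositive, so the warehouse capacity is respected. After the second period, product $k$ has net stock $x-B$, and the other registers have their old values. The total demand is $4B$.

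***test*$(S)$** requires $\sum_{k\in S}r_k=0$ and leaves the registers unchanged.

- In the first period, products in $S$ have no demand and production fixed at $B$. The others have demand $B$ and production fixed at $0$. We set $w_t=|S|B$ and impose condition (b) for $S$.
- In the second period, products in $S$ have demand $B$ and production fixed at $0$. The others have no demand and production fixed at $B$. We set $w_t=\infty$.

After the first period, the net stock is $r_k+B\ge0$ for $k\in S$ and $r_k-B\le0$ otherwise. Condition (b) thus says that $\sum_{k\in S}r_k=0$, and the warehouse capacity is respected when it holds. The total demand is $3B$. Backordering is what keeps the products outside $S$ from being counted.

All production costs not mentioned are zero. For $k\notin S$, a *load* of $r_k$ followed by *test*$(S\cup\{k\})$ performs the assignment

$$r_k:=-\sum_{j\in S}r_j,$$

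provided the right side lies in the range of the *load*. We take this range to be $[-B,B]$ unless stated otherwise. An assignment can charge any convex function of the assigned value. It uses four periods and demand $7B$.

### 2.3 Paying a Concave Cost

Let $Z=2^m$ with $m\ge1$, and let $G$ be an integer-valued function on $\{0,\dots,Z-1\}$. Put $A=2\max|G|$ and $c_j=A\cdot6^{m-j}$.

We run stages $j=1,\dots,m$, using $B=2^j$ in stage $j$. The stage starts with $r_1=z\in[0,2^{j-1}-1]$ and appends a binary digit $\varepsilon$ to $z$, as shown in Table 1.

| Step | Instruction | New value | Charge |
|---|---|---|---|
| 1 | load $r_2$ from $[-1,0]$ | $-\varepsilon$ | $3c_jr_2$ |
| 2 | $r_3:=-r_1-r_2$ | $\varepsilon-z$ | $2c_jr_3^2$ |
| 3 | $r_3:=-r_2$ | $\varepsilon$ | 0 |
| 4 | $r_2:=-r_1-r_3$ | $-z-\varepsilon$ | 0 |
| 5 | $r_3:=-r_2$ | $z+\varepsilon$ | 0 |
| 6 | $r_2:=-r_1-r_3$ | $-2z-\varepsilon$ | 0 |
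| 7 | $r_1:=-r_2$ | $2z+\varepsilon$ | 0 |

**Table 1. Stage $j$.**

All values lie in $[-B,B]$, and both charges are convex. Since $\varepsilon^2=\varepsilon$, we have

$$2(z-\varepsilon)^2-3\varepsilon=6z^2-(2z+\varepsilon)^2 .$$

Let $z_j$ be the value of $r_1$ after stage $j$, with $z_0=0$. Stage $j$ costs $c_j(6z_{j-1}^2-z_j^2)$. As $6c_j=c_{j-1}$, these costs telescope to $-Az_m^2$. Each $z_m\in\{0,\dots,Z-1\}$ arises from exactly one choice of digits.

The second differences of $G$ are at least $-2A$, so $G(z)+Az^2$ is convex on $\{0,\dots,Z-1\}$. We extend it linearly outside this range. In step 7 of the last stage, we restrict the *load* to $[0,Z-1]$ and charge this function. Finally we load $0$ into $r_2$ and $r_3$, with $B=Z$. The total cost is now $G(z_m)$.

Stage $j$ uses 26 periods and demand $46\cdot2^j$. The last two instructions use four periods and demand $8Z$. We call the whole sequence the *block for $G$*.

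**Lemma 2.** *The block for $G$ has $26m+4$ periods and total demand less than $100Z$. Starting from zero net stocks, the ways to operate it within its capacities and side conditions correspond one-to-one to the integers $z\in\{0,\dots,Z-1\}$. The way corresponding to $z$ ends with net stocks $(z,0,0)$ and costs $G(z)$. All cost values are bounded by a polynomial in $U$ and $\max|G|$.*

## 3. An Ω(U log n) Lower Bound for Convex Production Costs

### 3.1 Ties Force Evaluations

Fix an instance, which we call the *base*. A pair $(\varphi,j)$, consisting of one of its cost functions and an integer, is a *candidate* if:

- some optimal plan gives $\varphi$ the argument $j$; and
- $\varphi$ remains nonnegative, nondecreasing and convex when $\varphi(j)$ is lowered by 1.

Lowering this value produces an *altered instance*. Its optimal cost is one less than that of the base, and all its optimal plans give $\varphi$ the argument $j$.

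Take $T$ candidates that involve $R$ functions, and an algorithm that makes at most $E$ evaluations. Fix its random choices and run it on the base. It evaluates at most $E$ candidates, and its output agrees with at most $R$ candidates, one for each function. On the altered instance of any other candidate, the algorithm receives the same answers and returns the same plan, which is not optimal. It therefore solves at most $E+R$ of the $T$ altered instances. Averaging over the random choices gives the next lemma.

**Lemma 3.** *If a base has $T$ candidates that involve $R$ functions, then an algorithm needs $E\ge\frac23T-R$ evaluations to solve the base and its altered instances, each with probability at least $2/3$.*

### 3.2 One Parameter That Acts on All Scales

It remains to find a base with many candidates. We let product 1 occupy part of the warehouse, and we let product 2 use the remaining room. As the room varies, the optimal production of product 2 runs through $\Omega(U\log n)$ pairs of a period and a quantity. The block of Section 2 then makes all amounts of room equally good.

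Let $N=2^\ell$ with $2\le\ell\le m$, and let $\delta=Z/N$. Consider first product 2 alone, over periods $i=1,\dots,N-1$, with demand $\delta$ in each. Its stock $s_i$ must lie between $0$ and a given *room* $\rho\ge0$, and $s_0=s_{N-1}=0$. Let $\nu(i)$ be the exponent of the largest power of 2 dividing $i$. Producing $x$ units in period $i$ costs

$$f_i(x)=x^2-2Z\,\nu(i)\,x .$$

Producing $\delta$ units in every period is feasible. Let $F(\rho)$ be the optimal cost.

Total production is less than $Z$, so every marginal cost of the term $x^2$ lies strictly between $0$ and $2Z$. Moving one unit of production to a period with larger $\nu$ therefore lowers the cost.

Fix a period $i$, write $\nu=\nu(i)$, and suppose that $\rho\le(2^\nu-1)\delta$. We claim that every optimal solution has

$$x_i=\rho+\delta. \tag{1}$$

All integers $i'\ne i$ with $|i'-i|<2^\nu$ are periods in $\{1,\dots,N-1\}$, and they satisfy $\nu(i')<\nu$. We rule out two cases.

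**Case 1:** *$s_{i-1}>0$.* Let $i'<i$ be the last earlier period with positive production. Then $s_{i'}=s_{i-1}+(i-1-i')\delta\le\rho$, which gives $i-i'<2^\nu$. The stocks $s_{i'},\dots,s_{i-1}$ are all positive. We can thus move one unit of production from $i'$ to $i$, lowering the cost.

**Case 2:** *$s_i<\rho$.* The stock $s_i$ does not cover the demand of the next $2^\nu-1$ periods. Let $i'$ be the first of them with positive production. The stocks $s_i,\dots,s_{i'-1}$ are all below $\rho$. Again we can move one unit from $i'$ to $i$, lowering the cost.

Hence $s_{i-1}=0$ and $s_i=\rho$, which proves (1).

The base consists of three parts.

1. It starts with the block for $G(z)=-F(Z-1-z)$.
2. The $N-1$ periods above follow, with $w_t=Z-1$ and $v_t=0$. Products 1 and 3 have no demand in these periods, and their production is fixed at $0$.
3. In one final period, product 1 has demand $Z-1$, the other products have none, and production is free.

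By Lemma 2, a conforming plan leaves the block with $z$ units of product 1. These remain in the warehouse during the second part, so product 2 has room $\rho=Z-1-z$. Product 2 ends the second part with no stock, because it has no later demand. The best conforming plan with this $z$ costs

$$G(z)+F(Z-1-z)=0 .$$

Thus every room $\rho\in\{0,\dots,Z-1\}$ occurs in a cheapest conforming plan. We remove the side conditions by Lemma 1.

After this step, each $f_i$ is nonnegative and integer-valued, with first differences at least 1 and second differences at least 2. Lowering one value $f_i(j)$ with $j\ge1$ by 1 keeps it nonnegative, nondecreasing and convex. By (1), the pair $(f_i,\rho+\delta)$ is a candidate whenever $0\le\rho\le(2^{\nu(i)}-1)\delta$.

We use the periods with $\nu(i)\ge1$, and let $R$ be their number. Each has at least two candidates, so $T-R\ge R$. Exactly $N/2^{\nu+1}$ periods have $\nu(i)=\nu$, and so

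$$T-R=\sum_{\nu=1}^{\ell-1}\frac{N}{2^{\nu+1}}\,(2^\nu-1)\,\delta\ \ge\ \frac{(\ell-1)Z}{4}.$$

Lemma 3 now gives

$$E\ \ge\ \frac{2(T-R)-R}{3}\ \ge\ \frac{T-R}{3}\ \ge\ \frac{(\ell-1)Z}{12}.$$

Given $U\ge1024$ and $52\log_2U\le n\le U$, choose

$$m=\lfloor\log_2(U/102)\rfloor,\qquad \ell=\min\{m,\lfloor\log_2n\rfloor-1\}.$$

The total demand is less than $102Z\le U$. The number of periods is $26m+4+N\le n/2+n/2$. Moreover $Z>U/204$ and $\ell\ge\max\{3,\log_2n-8\}$. Finally, $|F|$ is bounded by a polynomial in $U$, and hence so are all cost values. This completes the proof of our main lower bound.

**Theorem 1.** *Let $U\ge1024$ and $52\log_2U\le n\le U$. In the convex production cost model with three products, every deterministic or randomized algorithm needs $\Omega(U\log n)$ evaluations in the worst case. This holds even if production is uncapacitated, inventory and backorder costs are zero, every backorder limit is $0$ or $\infty$, and all cost values are integers bounded by a polynomial in $U$.*

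The largest single demand in these instances is $\Theta(U)$. The bound is therefore unchanged if $U$ denotes the largest demand rather than the total.

## 4. The Fully Convex Model Takes Θ(nU) Evaluations

When inventory costs are convex, the same $z$ units can be charged in every period. Choose $m$ and $Z$ as above, and let $N=\lfloor n/2\rfloor$.

Start with the block for $G(z)=-Nz^2$. Append $N$ periods with no demand, infinite capacities and all production fixed at $0$. In each of them, carrying $s$ units of product 1 costs $s^2$. End with one period in which product 1 has demand $Z-1$ and production is free. There are $26m+5+N\le n$ periods, and the total demand is at most $U$.

For each $z\in\{0,\dots,Z-1\}$ there is exactly one conforming plan, and it costs $0$. After we apply Lemma 1, each of the $N$ quadratic inventory functions forms a candidate with each of $1,\dots,Z-1$. Since $Z\ge8$, Lemma 3 gives

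$$E\ \ge\ \tfrac23N(Z-1)-N\ \ge\ NZ/3 .$$

For the upper bound, discard the products that have no demand. Production, inventory and backorders of a product never exceed its own total demand. Reading every relevant value of every function therefore takes $O(nU)$ evaluations, for any $K$.

**Theorem 2.** *Let $U\ge1024$, $n\ge52\log_2U$ and $K\ge3$. In the fully convex model, the worst-case number of evaluations is $\Theta(nU)$, for both deterministic and randomized algorithms. The lower bound holds even if the warehouse is the only finite capacity and all cost values are integers bounded by a polynomial in $n$ and $U$.*

## 5. Solving the Convex Production Cost Model with O(K²U log n + nK) Evaluations

We now show that Theorem 1 is tight, even with all three kinds of shared capacity and arbitrary constants $h^k_t,b^k_t\ge0$. The algorithm computes bounds on the production quantities of an optimal plan. These bounds are small in total, and it reads the cost functions only up to them.

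We may assume that $u_t\le U$, and we put $w_0=w_n=v_0=v_n=0$. For the analysis, fix an optimal plan $x$ that minimizes $\sum_{k,t}t\,x^k_t$ among all optimal plans.

### 5.1 Production That Cannot Be Moved

Let $J=\{p+1,\dots,q\}$ be an interval of periods, and let $t\in J$. We make two definitions.

- The pair $(k,t)$ is *$+$free in $J$* if the warehouse is not full after any period $\tau$ with $p<\tau<t$, and $y^k_\tau>0$ for all $t\le\tau<q$.
- The pair $(k,t)$ is *$-$free in $J$* if $y^k_\tau<0$ for all $p<\tau<t$, and the backorder limit is not reached after any period $\tau$ with $t\le\tau<q$.

A pair is *free* if it is $+$free or $-$free. Every pair $(k,t)$ is free in $\{t\}$. We first bound the production of the pairs that are not free.

Let $X^k_t$ and $D^k_t$ be the cumulative production and demand of product $k$, and let $D_t=\sum_kD^k_t$. Define

$$W_t=\min_{t\le\tau\le n}(D_\tau+w_\tau),\qquad V_t=\max_{0\le\tau\le t}(D_\tau-v_\tau).$$

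Both sequences are nondecreasing, start at $0$ and end at $U$. Put

$$\mu(J)=(W_q-W_p)+(V_q-V_p)+2(D_q-D_p).$$

This quantity is computed without evaluations, and it sums to $4U$ over any partition of the horizon into intervals.

The sequences $P^k_t=\max\{X^k_t,D^k_t\}$ and $Q^k_t=\min\{X^k_t,D^k_t\}$ are nondecreasing in $t$. Write $\Delta P^k_t$ and $\Delta Q^k_t$ for their increments in period $t$. Since $P+Q=X+D$, we have

$$x^k_t\le\Delta P^k_t+\Delta Q^k_t. \tag{2}$$

The sum $\sum_kP^k_t$ is $D_t$ plus the total inventory. By monotonicity it is at most $W_t$, and it equals $W_t$ when the warehouse is full. Likewise, $\sum_kQ^k_t$ is $D_t$ minus the total backorders. It is at least $V_t$, with equality when the backorder limit is reached.

A pair $(k,t)$ that is not $+$free in $J$ falls under one of two cases.

**Case 1:** *$t>\sigma$, where $\sigma$ is the first period of $J$ after which the warehouse is full.* The increments $\Delta P$ of all such pairs sum to $\sum_kP^k_q-W_\sigma\le W_q-W_p$.

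**Case 2:** *$t\le\sigma_k$, where $\sigma_k$ is the last period of $J$ with $y^k_{\sigma_k}\le0$.* For product $k$, the increments $\Delta P$ of these pairs sum to $D^k_{\sigma_k}-P^k_p\le D^k_q-D^k_p$.

A pair that is not $-$free in $J$ falls under one of two further cases.

**Case 3:** *$t\le\sigma'$, where $\sigma'$ is the last period of $J$ after which the backorder limit is reached.* The increments $\Delta Q$ of all such pairs sum to $V_{\sigma'}-\sum_kQ^k_p\le V_q-V_p$.

**Case 4:** *$t>\sigma'_k$, where $\sigma'_k$ is the first period of $J$ with $y^k_{\sigma'_k}\ge0$.* For product $k$, the increments $\Delta Q$ of these pairs sum to $Q^k_q-D^k_{\sigma'_k}\le D^k_q-D^k_p$.

For a pair that is not free, Case 1 or 2 accounts for its $\Delta P$, and Case 3 or 4 accounts for its $\Delta Q$. Adding the four bounds and using (2) gives the following.

**Lemma 4.** *The total production of the pairs $(k,t)$ with $t\in J$ that are not free in $J$ is at most $\mu(J)$.*

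### 5.2 Production That Can Be Moved

Fix a product $k$. The *unit* $(t,j)$ is the $j$-th unit of this product made in period $t$. It has two keys:

$$\kappa^+(t,j)=f^k_t(j)-f^k_t(j-1)-\sum_{\tau<t}h^k_\tau,\qquad \kappa^-(t,j)=f^k_t(j)-f^k_t(j-1)+\sum_{\tau<t}b^k_\tau .$$

The *$+$order* sorts the units by $\kappa^+$, breaking ties by smaller $t$ and then by smaller $j$. The *$-$order* does the same with $\kappa^-$. By convexity, both orders list the units of one period by increasing $j$.

Suppose that $(k,t)$ is $+$free in $J$ and $x^k_t\ge1$. Let $t'\ne t$ be a period of $J$ with spare production capacity, and move one unit of product $k$ from $t$ to $t'$.

- If $t'<t$, then $y^k_\tau$ rises by one for $t'\le\tau<t$. The warehouse has room in these periods, and the cost in period $\tau$ rises by at most $h^k_\tau$.
- If $t'>t$, then $y^k_\tau$ falls by one for $t\le\tau<t'$. These net stocks are positive, so no backorder is created, and the cost in period $\tau$ falls by $h^k_\tau$.

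The new plan is feasible, and the cost changes by at most $\kappa^+(t',x^k_{t'}+1)-\kappa^+(t,x^k_t)$. By the choice of $x$, this difference is nonnegative, and it is positive if $t'<t$.

If instead $(k,t)$ is $-$free, a move to an earlier period reduces existing backorders and saves $b^k_\tau$ in each period concerned. A move to a later period respects the backorder limits and costs at most $b^k_\tau$ in each. The same conclusion follows with $\kappa^-$.

**Lemma 5.** *Let $(k,t)$ be $+$free in $J$ with $x^k_t\ge1$, and let $t'\in J\setminus\{t\}$ have spare production capacity. Then $(t,x^k_t)$ precedes $(t',x^k_{t'}+1)$ in the $+$order. The same holds for $-$free pairs and the $-$order.*

### 5.3 The Algorithm

Let $L=\lceil\log_2n\rceil$. The intervals of *level* $l$ are obtained by cutting the horizon after every multiple of $2^l$. Level $L$ consists of the whole horizon, which has *budget* $\lambda=U$. An interval $J$ of level $l<L$ lies in a unique interval $J'$ of level $l+1$, its *parent*, and has budget $\lambda(J)=\mu(J')$.

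The algorithm maintains integer *marks* $a^k_t$, and we write $a_t=\sum_ka^k_t$. Period $t$ is *open* if $a_t<u_t$. The *list* of product $k$ in $J$ consists of the units $(t,a^k_t+i)$ for which $t\in J$ is open and $1\le i\le u_t-a_t$.

```
algorithm mark-and-solve;
begin
    set all marks to 0;
    for l := L down to 0 do
        for each interval J of level l do
        begin
            for each product k and each of the two orders do
                select the first λ(J) units of the list of k in J
                (the whole list if it is shorter);
            for each k and each t in J with a selected unit of k do
                raise the mark of (k, t) to the largest j such that
                unit (t, j) of product k was selected;
        end;
    evaluate each production cost of period t at 0, 1, ..., min{a_t, u_t};
    return a cheapest feasible plan among those that use only these values;
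end;
```

We prove the following invariant by induction from level $L$ downward.

> After level $l$ has been processed, $x^k_t\le a^k_t$ whenever $t$ is open and $(k,t)$ is free in its interval of level $l$.

Consider an interval $J$ of level $l$, with the marks as they are just before $J$ is processed. For $t'\in J$, let $e_{t'}$ be the total production in period $t'$ of those pairs that are not free in the parent of $J$. If $l=L$, let $e_{t'}$ be all the production in period $t'$. By Lemma 4, or trivially when $l=L$,

$$\sum_{t'\in J}e_{t'}\le\lambda(J). \tag{3}$$

By the invariant for level $l+1$, or again trivially when $l=L$, every open $t'\in J$ satisfies

$$x^k_{t'}\le a^k_{t'}+e_{t'}\ \text{ for all }k,\qquad\quad \sum_kx^k_{t'}\le a_{t'}+e_{t'}. \tag{4}$$

Now let $(k,t)$ be free in $J$, and use the order that corresponds to its type. Marks never decrease, so we may assume that $t$ is open and $x^k_t>a^k_t$.

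Take a unit $(t',a^k_{t'}+i)$ of the list with $i>e_{t'}$. By (4), we have $a^k_{t'}+i\ge x^k_{t'}+1$, and the total production in period $t'$ is less than $a_{t'}+i\le u_{t'}$. This unit therefore comes strictly after $(t,x^k_t)$. That is immediate if $t'=t$, and it follows from Lemma 5 otherwise.

By (3), at most $\lambda(J)$ units of the list come no later than $(t,x^k_t)$. All of them are selected. They include $(t,a^k_t+i)$ for

$$1\le i\le\min\{x^k_t-a^k_t,\ u_t-a_t\}.$$

After the update, either $a^k_t\ge x^k_t$ or period $t$ is no longer open. This proves the invariant.

At level $0$ every pair is free. At termination, an open period therefore has $x^k_t\le a^k_t\le a_t$, and any other period has $x^k_t\le u_t\le a_t$. So $x$ is among the plans compared in the last step, and the returned plan is optimal.

### 5.4 Complexity Analysis

Each interval is the parent of at most two intervals, so the budgets on a level below $L$ sum to at most $8U$. Processing $J$ raises the sum of the marks by at most $2K\lambda(J)$. At termination,

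$$\sum_ta_t\le2KU(8L+1).$$

A selection is made by merging the sorted sequences of units of the individual periods. It needs the keys of the selected units and of at most one further unit per period. Hence all evaluations of $f^k_t$, including those of the last step, are at integers between $0$ and the final value of $a_t+1$. Storing the answers, we make at most

$$\sum_{k,t}(a_t+2)\le2K^2U(8L+1)+2nK$$

evaluations. Theorem 1 extends to $K>3$ by adding products with no demand, and so we obtain our last result.

**Theorem 3.** *For $n\ge2$, the algorithm mark-and-solve finds an optimal plan in the convex production cost model with $O(K^2U\log n+nK)$ evaluations. Consequently, for every fixed $K\ge3$, $U\ge1024$ and $52\log_2U\le n\le U$, the worst-case number of evaluations is $\Theta(U\log n)$, for both deterministic and randomized algorithms.*

Theorem 3 bounds evaluations only. The last step of the algorithm can be carried out by dynamic programming over the net stocks, in time polynomial in $n$ and $U$ for fixed $K$, but we make no claim that this time is optimal. We also leave open the exact dependence on $K$ in the convex production cost model.
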